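# WHEN ASSOCIATIVE RECALL CONVERGES: THE EXACT WORST-CASE RE-ENTRY ERROR OF ENGRAM WITH CONTRACTIVE HOSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ENGRAM initialises a test-time adaptation method, its host, from an associative memory, and then trains that memory on the host's output. Its re-entry theorem splits the initialisation error into three terms but leaves their size open. We analyse the whole feedback loop. Suppose that the host contracts its error by a factor $a$ per batch, the write rate is $\beta<1$, and each visit keeps one key for at least $S$ batches. Suppose also that the targets are a linear function $B$ of the keys and lie in a fixed memory basis. We give a closed-form margin $\gamma(a,\beta,S)$ such that the worst-case sum of squared re-entry errors is exactly $\|B\|_F^2/\gamma$ if $\gamma>0$, and is unbounded otherwise. The number, overlap and order of the keys are unrestricted. If keys may change at every batch, the condition is $a^2(2-\beta)<1$. When $\gamma<0$, errors can grow exponentially, even on a fixed cycle of linearly independent keys. When $\gamma>0$, the upper bound extends, with explicit additive terms, to arbitrary hosts, arbitrary targets, and an incomplete basis that grows online.

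## 1 INTRODUCTION

A memory that learns from the model it initialises can feed on its own errors. In ENGRAM (Anonymous, 2027), a descriptor of the test batch retrieves a parameter adjustment. A residual left by the previous batch is added, and the host adapts from there. A delta-rule write (Widrow & Hoff, 1960) then moves the memory towards the host's result. When the condition changes, an unfinished correction for the old condition is therefore written under the key of the new one.

Theorem 1 of that paper bounds the error at re-entry by the sum of a retrieval error, a consolidation lag, and an unrepresented mismatch. All three depend on the run, and the theorem does not say whether they shrink or even stay bounded. Proposition 4 of the same paper proves convergence for linearly independent keys and a fixed basis. It assumes, however, that every visit contracts the *memory's* error through a fixed linear map, and the authors note that this is not derived from the algorithm. If only the *host* is known to contract, how large can the re-entry error be?

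**Contributions.** **(1) A closed-loop re-entry bound.** Whenever an explicit margin $\gamma$ is positive, we bound the cumulative re-entry error with no retrieval or lag term on the right-hand side (Theorem 1). The bound covers arbitrary keys, gated carry and append-only growth. Host errors, target misfit and missing directions enter additively. **(2) The exact constant and threshold.** For contractive hosts and representable targets, neither the leading constant nor the condition $\gamma>0$ can be improved, for any contraction factor, write rate below one, and visit length (Theorem 2). In particular, a contractive host does not imply the convergence obtained in the idealised analysis. **(3) Consequences for recurring streams.** In the same setting, a positive margin gives geometric convergence when finitely many keys recur with bounded gaps. The shortest visit length that is safe for every write rate is $2/(1-a)+O(1)$. For small-step gradient descent on quadratics with a complete basis, we also find the critical condition number.

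**Related work.** Appendix B compares these results with analyses of the Kaczmarz and least-mean-squares (LMS) algorithms, and credits the control-theoretic ideas used in the proofs.

## 2 SETTING

**Visits.** Parameters are measured from their source values. The stream is divided into visits $n=1,2,\dots$, and visit $n$ consists of $L_n$ batches sharing a unit key $k_n\in\mathbb R^m$. Every stream has this form with $L_n=1$, so keys that vary from batch to batch are included.

**Read, adapt and write.** Let $A_n\in\mathbb R^{d\times m}$ and $\delta_n\in\mathbb R^d$ be the memory and residual after visit $n$, with $A_0=0$ and $\delta_0=0$. Visit $n$ starts from
$$y_{n,0}=A_{n-1}k_n+h_n\delta_{n-1},\qquad h_n\in[0,1].$$
Full carry is $h_n=1$. The similarity gate is $h_n=\max(0,\langle k_{n-1},k_n\rangle)^2$. On batch $s$ the host moves from $y_{n,s-1}$ to $y_{n,s}$, after which
$$A\leftarrow A+\beta P_{n,s}(y_{n,s}-Ak_n)k_n^\top,\qquad \delta\leftarrow y_{n,s}-Ak_n. \tag{1}$$
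We write $\rho=1-\beta$ and take $0<\beta<1$ unless stated otherwise.

**Basis.** The orthogonal projectors $P_{n,s}$ describe the basis in use. We assume only that their ranges are nondecreasing in time and contain that of an initial projector $\Pi_0$. Put $\Pi_n=P_{n,L_n}$ and $\Pi_n^\perp=I-\Pi_n$. ENGRAM's growth rule, with any rank cap, is one such sequence with $\Pi_0=0$.

**Errors.** Each visit has a reference adjustment $y_n^*$, and $y_0^*=0$. The *re-entry error* is $e_n=\|y_{n,0}-y_n^*\|$. Given $a\in[0,1)$ and $B\in\mathbb R^{d\times m}$, define
$$
\begin{aligned}
\xi_n&=\max_{1\le s\le L_n}\big(\|y_{n,s}-y_n^*\|-a^se_n\big)_+ &&\text{(host defect)},\\
\nu_n&=\|y_n^*-Bk_n\| &&\text{(linear misfit)},\\
\Delta_n&=\|\Pi_{n-1}^\perp(h_ny_{n-1}^*-y_n^*)\| &&\text{(out-of-basis mismatch)}.
\end{aligned}
$$
The host is *$a$-contractive* if every $\xi_n$ is zero. It may be nonlinear, change with the batch, and keep internal state. A run is *realisable* if the host is $a$-contractive, the projector is a fixed $P$, and $y_n^*=Bk_n$ with $PB=B$.

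## 3 GUARANTEES AND LIMITS OF RE-ENTRY

We first compute how one visit changes a weighted sum of the squared memory error and the squared residual. The choice of weight then gives the margin. Appendix A contains the proofs.

For $\theta\in(0,1)$, put $p=\theta/(1-\theta)$ and $\mathcal E(w,x)=\|w\|^2+p\|x-w\|^2$. Here $w$ stands for the error of the memory read and $x$ for the error of the working model. For a visit of length $L$, set
$$c_0=\theta\rho^L,\qquad c_s=\beta\rho^{L-s}\quad(0<s<L),\qquad c_L=\beta-\theta .$$

**Proposition 1 (energy of a visit).** *Let $0<\beta\le1$. For vectors $w,x_0,\dots,x_L$, put $R=\rho^L$, $q=Rw+\beta\sum_{s=1}^L\rho^{L-s}x_s$ and $F=\sum_{s=0}^Lc_sx_s$. Then*
$$\mathcal E(w,x_0)-\mathcal E(q,x_L)=g(\theta;x)+\frac{1-R^2}{1-\theta}\Big\|w-\theta x_0-\frac{RF}{1-R^2}\Big\|^2, \tag{2}$$
*where*
$$g(\theta;x)=\theta\big(\|x_0\|^2-\|x_L\|^2\big)-\frac{\|F\|^2}{(1-\theta)(1-R^2)}.$$

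The term $g(\theta;x)$ involves only the host's trajectory. If $\|x_s\|\le a^s\|x_0\|$, it is at least $g_L(\theta)\|x_0\|^2$, where
$$g_L(\theta)=\theta(1-a^{2L})-\frac{\Phi_L^2}{(1-\theta)(1-\rho^{2L})},\qquad \Phi_L=\sum_{s=0}^L|c_s|a^s .$$
For an integer $S\ge1$, let
$$R=\rho^S,\qquad\alpha=a^S,\qquad\mu=\beta\sum_{j=0}^{S-1}a^j\rho^{S-1-j},\qquad Q=(1-R)(1-\alpha),$$
and define the *margin*
$$\boxed{\ \gamma(a,\beta,S)=\beta(1-\alpha^2)-\rho\,\frac{\mu^2-(Q-\mu)_+^2}{1-R^2}\ } \tag{3}$$

**Proposition 2 (the shortest visit sets the margin).** *(a) For $0<\beta\le1$, if $g_S(\theta)>0$ then $g_L(\theta)\ge g_S(\theta)$ for all $L\ge S$. (b) For $\beta<1$, we have $g_S(\theta_*)=\gamma$ at*
$$\theta_*=1-\rho\min\Big\{1,\frac{R+\alpha+\mu}{1+R\alpha}\Big\}\in[\beta,1).$$

**Theorem 1 (closed-loop re-entry bound).** *Suppose that every visit has at least $S$ batches and that $\gamma=\gamma(a,\beta,S)>0$. Let $p_*=\theta_*/(1-\theta_*)$. For any host, keys, carry factors, nested bases, references, matrix $B$ and horizon $N$,*
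$$\|e\|\le\frac{\|B\|_F}{\sqrt\gamma}+\frac{\sqrt{p_*}}{\gamma}\Big(2\|\Delta\|+3\|(\Pi_N-\Pi_0)B\|_F+9\|\xi\|+23\|\nu\|\Big), \tag{4}$$
*where sequence norms are Euclidean norms over $n=1,\dots,N$. In particular, every realisable run satisfies*
$$\sum_{n\ge1}e_n^2\le\|B\|_F^2/\gamma. \tag{5}$$

Retrieval error and consolidation lag no longer appear. The constants do not involve the dimensions, the number of conditions, or the key Gram matrix. The growth term satisfies $\|(\Pi_N-\Pi_0)B\|_F\le\|B\|_F$, however many directions are appended. The mismatch term cannot be dropped, since a host that reaches each reference exactly still has $e_n\ge\Delta_n$.

The proof works for any $\theta$ with $g_S(\theta)>0$, with $(g_S(\theta),p)$ in place of $(\gamma,p_*)$. This also covers immediate writes. For $\beta=1$ one has $g_S(\theta)=\theta-a^{2S}$, so every $a<1$ is admissible.

**Theorem 2 (exact worst case and divergence).** *Fix $a\in[0,1)$, $\beta\in(0,1)$ and $S\ge1$.*

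*(a) Over realisable runs with $B\ne0$ and visits of length at least $S$,*
$$\sup\frac{\sum_ne_n^2}{\|B\|_F^2}=\begin{cases}1/\gamma,&\gamma>0,\\ \infty,&\gamma\le0.\end{cases}$$
*If $\gamma<0$, some such run has exponentially growing $e_n$. These statements hold already for $d=1$, $m=2$ and visits of length exactly $S$. They hold under full carry and under the similarity gate, and with consecutive keys as close as desired.*

*(b) If $\gamma<0$, there is a realisable full-carry run with $\limsup e_n^{1/n}>1$ that cycles through finitely many linearly independent keys, in a sufficiently large key dimension. Each visit has length $S$, and the host applies the same sequence of affine contractions whenever a key returns.*

Stability of the host thus does not pass to the host with memory. The divergence in (a) also occurs when ENGRAM starts from an empty basis and uses its default growth rule (Appendix A.4).

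## 4 CONSEQUENCES FOR RECURRING STREAMS

**How fast must memory be written?** For $S=1$ we have $\mu=\beta\ge Q$, so
$$\gamma(a,\beta,1)=\beta\Big(\frac1{2-\beta}-a^2\Big).$$
A uniform bound over all key sequences therefore exists exactly when $a^2(2-\beta)<1$. At ENGRAM's default $\beta=0.1$, the critical contraction factor is $1/\sqrt{1.9}\approx0.725$. With constant-key visits of 50 batches, the margin is positive at $a=0.977$ and negative at $a=0.978$.

**Do the three original error terms vanish?** They do on realisable runs with positive margin.

**Proposition 3 (convergence).** *Consider a realisable run with visits of length at least $S$ and $\gamma>0$. The retrieval error $\|A_{n-1}k_n-y_n^*\|$, the lag $\|P\delta_{n-1}\|$ and the unrepresented mismatch $\|P^\perp\delta_{n-1}\|$ are square-summable. Suppose also that, for some $H$ and $\lambda>0$ and all $n\ge0$,*
$$\sum_{j=n+1}^{n+H}k_jk_j^\top\succeq\lambda I\quad\text{on the span of the keys}.$$
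*Then $e_n^2\le C\vartheta^n\|B\|_F^2$, where $C$ and $\vartheta<1$ depend only on $a,\beta,S,H,\lambda$.*

The extra hypothesis holds for any finite set of keys that recur with bounded gaps, whether or not they are independent.

**Is some visit length safe for every write rate?** The original analysis gives no such length. For contractive hosts, the margin determines it up to an additive constant.

**Proposition 4 (universal visit length).** *If $S\ge2/(1-a)$, then $\gamma\ge\beta(1-a^{2S})>0$ for every $\beta$. If $a\ge5/6$ and $S=\lfloor2/(1-a)\rfloor-5$, then $\gamma<0$ for all sufficiently small $\beta$.*

**Does a small learning rate prevent divergence?** The worst hosts in Theorem 2 sometimes overshoot their target. Divergence can also occur without overshoot.

**Proposition 5 (small gradient steps).** *Let $P=I$ and $y_n^*=Bk_n$. Let each visit consist of $S$ gradient steps of size $\eta$ on one quadratic with minimiser $y_n^*$ and Hessian spectrum in $[1,\kappa]$. Put*
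$$b=\sum_{j=1}^S\rho^j,\qquad\Lambda=\frac{S(1+\rho^S)}{b}-1,\qquad\kappa_*=\big(\Lambda+\sqrt{\Lambda^2-1}\big)^2 .$$
*If $\kappa<\kappa_*$, then for all sufficiently small $\eta$ every such run has $\sum_ne_n^2\le C(\beta,S,\kappa)\|B\|_F^2/\eta$. If $\kappa>\kappa_*$, then for every sufficiently small $\eta$ some such run has $\limsup e_n^{1/n}>1$. That run uses full carry and a fixed cycle of linearly independent keys, with one quadratic per key.*

At $\beta=0.1$, this gives $\kappa_*\approx2.55$ for $S=1$ and $\kappa_*\approx83.1$ for $S=50$.

## 5 CONCLUSION

For contractive hosts and representable targets, one explicit number decides whether ENGRAM's cumulative re-entry error is uniformly bounded. When it is positive, its reciprocal is the exact worst-case constant, and the guarantee extends to imperfect hosts and growing bases.

**Limitations.** The results measure distance in parameter space, not prediction accuracy. Theorem 1 holds for any host but is informative only when the host defects are small. We do not show that the growth rule makes $\Delta$ small. The benefit of $S>1$ requires exactly constant keys within a visit. The divergent streams are worst-case constructions, and we do not claim that they arise on the original benchmarks or under random visit orders.

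## References

Anonymous. ENGRAM: Associative recall for prolonged test-time adaptation. Submission to *ICLR*, 2027.

M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra and its Applications*, 166:21–27, 1992.

N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7(3), 1996.

M. Dereziński and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? In *COLT*, 2022.

B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44(2), 1996.

Y. Jin, X. Zheng, and L. Guo. Momentum LMS theory beyond stationarity: Stability, tracking, and regret. arXiv:2602.11995, 2026.

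A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 3(3), 1993.

A. S. Morse. Supervisory control of families of linear set-point controllers, Part 1: Exact matching. *IEEE Transactions on Automatic Control*, 41(10), 1996.

M. Rupp and A. H. Sayed. A time-domain feedback analysis of filtered-error adaptive gradient algorithms. *IEEE Transactions on Signal Processing*, 44(6), 1996.

J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Transactions on Automatic Control*, 39(4), 1994.

B. Widrow and M. E. Hoff. Adaptive switching circuits. In *IRE WESCON Convention Record*, 1960.

J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45, 1972.

R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

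## A PROOFS

### A.1 Energy and margin

*Proof of Proposition 1.* Expanding the squares gives
$$\mathcal E(w,x)=\theta\|x\|^2+\frac{\|w-\theta x\|^2}{1-\theta}. \tag{6}$$
With $\omega=w-\theta x_0$, we have $q-\theta x_L=R\omega+F$. Identity (2) follows from
$$\|\omega\|^2-\|R\omega+F\|^2=(1-R^2)\Big\|\omega-\frac{RF}{1-R^2}\Big\|^2-\frac{\|F\|^2}{1-R^2}.\qquad\square$$

*Proof of Proposition 2.* (a) Put $\sigma_L=\sum_{j=0}^{L-1}a^j\rho^{L-1-j}$ and $D_L=(1-a^{2L})(1-\rho^{2L})$. Then
$$\Phi_L=\begin{cases}(\theta-\beta)(\rho^L+a^L)+\beta\rho\,\sigma_L,&\theta\ge\beta,\\ \big(\theta\rho+(\beta-\theta)a\big)\sigma_L,&\theta\le\beta.\end{cases} \tag{7}$$
The ratio $(\rho^L+a^L)/\sqrt{D_L}$ is nonincreasing in $L$. We show the same for $\sigma_L/\sqrt{D_L}$. By continuity, assume that $a\ne\rho$ and both are positive. Since
$$\sigma_L=\frac{a^L-\rho^L}{a-\rho},\qquad D_L=(1-a^L\rho^L)^2-(a^L-\rho^L)^2,$$
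it suffices to show that
$$\frac{|a^L-\rho^L|}{1-a^L\rho^L}=\frac{\sinh(Lv)}{\sinh(Lu)},\qquad v=\tfrac12|\log(a/\rho)|<u=-\tfrac12\log(a\rho),$$
is nonincreasing. Its logarithmic derivative in $L$ is $v\coth(Lv)-u\coth(Lu)$, which is negative because $t\coth t$ increases on $(0,\infty)$. Hence $\Phi_L^2/D_L$ is nonincreasing. In
$$g_L(\theta)=(1-a^{2L})\Big(\theta-\frac{\Phi_L^2}{(1-\theta)D_L}\Big),$$
both factors are therefore nondecreasing, and both are positive at $L=S$.

(b) Write $1-\theta=\rho u$ with $0<u\le1$, and put $M=R+\alpha+\mu$ and $M'=1+R\alpha$. Note that
$$M'-M=Q-\mu,\qquad M'^2=(R+\alpha)^2+(1-R^2)(1-\alpha^2).$$
By (7), $\Phi_S=\rho\,(M-u(R+\alpha))$, so
$$g_S(\theta)=1-\alpha^2-\frac{\rho}{1-R^2}\Big[\frac{M^2}{u}+uM'^2-2M(R+\alpha)\Big].$$
At $u=1$ this equals $\beta(1-\alpha^2)-\rho\mu^2/(1-R^2)$. If $M<M'$, moving to $u=M/M'$ lowers the bracket by $(M'-M)^2=(Q-\mu)^2$. This gives (3). $\square$

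### A.2 The re-entry bound

*Proof of Theorem 1.* Take $\theta=\theta_*$ and put $\chi=(1-\theta)^{-1/2}$. We use only that $g_S(\theta)=\gamma>0$, which implies $\gamma\le\theta$. Until the last step, assume $y_n^*=Bk_n$.

**Potential.** Let $\bar x_n=y_{n,L_n}-Bk_n$ and $\bar x_0=0$, and define
$$V_n=\|A_n-B\|_F^2+p\|\Pi_n\delta_n\|^2+\theta\|\Pi_n^\perp\bar x_n\|^2,\qquad V_0=\|B\|_F^2.$$
Fix a visit $n$. Within this proof, write $L=L_n$, $R=\rho^L$, $P_s=P_{n,s}$, $O=P_0=\Pi_{n-1}$ and $J=\Pi_n-\Pi_{n-1}$. Put
$$x_s=y_{n,s}-Bk_n,\qquad w=(A_{n-1}-B)k_n,\qquad q=(A_n-B)k_n.$$
Then $x_0-w=h_n\delta_{n-1}$ and $x_L-q=\delta_n$. All writes in the visit act along the unit vector $k_n$, so
$$\|A_n-B\|_F^2-\|A_{n-1}-B\|_F^2=\|q\|^2-\|w\|^2.$$
Because the projectors are nested, iterating (1) gives
$$q=Tw+\beta\sum_{s=1}^L\rho^{L-s}P_sx_s,\qquad T=\prod_{s=1}^L(I-\beta P_s).$$
The matrix $T$ commutes with $O$ and $J$, has norm at most one, and satisfies $TO=RO$. With $F=\sum_{s=0}^Lc_sP_sx_s$, it follows that
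$$O(q-\theta x_L)=RO(w-\theta x_0)+OF,\qquad J(q-\theta x_L)=TJw+JF,\qquad\Pi_n^\perp q=\Pi_n^\perp w.$$

**Existing directions.** Since $h_n\le1$, we have $\|Ow\|^2+p\|O\delta_{n-1}\|^2\ge\mathcal E(Ow,Ox_0)$. Proposition 1 gives
$$\mathcal E(Oq,Ox_L)-\mathcal E(Ow,Ox_0)\le\theta\|Ox_L\|^2-\theta\|Ox_0\|^2+\frac{\chi^2\|OF\|^2}{1-R^2}.$$

**New directions.** Since $JA_{n-1}=0$, we have $\|Jw\|\le b_n:=\|JB\|_F$. By (6),
$$\mathcal E(Jq,Jx_L)\le\theta\|Jx_L\|^2+\chi^2(b_n+\|JF\|)^2.$$

**Directions absent at entry.** Since $O^\perp A_{n-1}=0$,
$$O^\perp x_0=h_nO^\perp\bar x_{n-1}+O^\perp(h_ny_{n-1}^*-y_n^*).$$
Hence $\|O^\perp\bar x_{n-1}\|^2\ge\|O^\perp x_0\|^2-2e_n\Delta_n$.

**One visit.** Adding these estimates and discarding $-\|Jw\|^2$ yields
$$V_n-V_{n-1}\le-\theta e_n^2+2\theta e_n\Delta_n+(z_n+\chi b_n)^2,\qquad z_n^2=\theta\|x_L\|^2+\frac{\chi^2\|F\|^2}{1-R^2}. \tag{8}$$
By Proposition 2(a), $g_L(\theta)\ge\gamma>0$. Thus $\theta^2R^2\le\Phi_L^2\le\theta(1-\theta)(1-R^2)$, which implies $\theta\le1-R^2$. Consequently
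$$\sum_{s\ge1}|c_s|\le1-R+\theta\le2(1-R^2).$$
From $\|x_s\|\le a^se_n+\xi_n$ we obtain $\|F\|\le\Phi_Le_n+2(1-R^2)\xi_n$. The triangle inequality in $\mathbb R^2$ then gives
$$z_n\le\sqrt{\theta-g_L(\theta)}\,e_n+\sqrt{\theta+4\chi^2}\,\xi_n\le\sqrt{\theta-\gamma}\,e_n+3\chi\xi_n. \tag{9}$$

**Summation.** The projectors $J$ of different visits are mutually orthogonal, so $\sum_{n\le N}b_n^2=G^2$, where $G=\|(\Pi_N-\Pi_0)B\|_F$. Put $X=\|e\|$ and $W=\chi(G+3\|\xi\|)$. Summing (8), and using (9) and $V_N\ge0$,
$$\theta X^2\le\|B\|_F^2+2\theta X\|\Delta\|+\big(\sqrt{\theta-\gamma}\,X+W\big)^2 .$$
Therefore $\gamma X^2\le\|B\|_F^2+W^2+2X(\theta\|\Delta\|+\sqrt\theta\,W)$. Solving this inequality, and using $\gamma\le\theta\le\sqrt p=\sqrt\theta\,\chi$, gives
$$X\le\frac{\|B\|_F+W}{\sqrt\gamma}+\frac{2(\theta\|\Delta\|+\sqrt\theta\,W)}{\gamma}\le\frac{\|B\|_F}{\sqrt\gamma}+\frac{\sqrt p}{\gamma}\big(2\|\Delta\|+3G+9\|\xi\|\big).$$

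**General references.** Replacing $y_n^*$ by $Bk_n$ changes $e_n$ by at most $\nu_n$. It raises $\xi_n$ by at most $2\nu_n$, and $\Delta_n$ by at most $\nu_{n-1}+\nu_n$, where $\nu_0=0$. The bound therefore increases by at most $(1+22\sqrt p/\gamma)\|\nu\|\le23(\sqrt p/\gamma)\|\nu\|$. This proves (4). On a realisable run all four terms in the bracket vanish, which gives (5). $\square$

### A.3 Streams that make the energy inequality tight

Let $d=1$, $P=1$ and $R=\rho^S$. A *profile* is a nonincreasing, nonconstant real sequence $x=(x_0,\dots,x_S)$ with $x_0=1$. A host follows this profile if its signed error after $s$ batches is $x_s$ times its signed entry error.

Consider such a visit with entry error $1$, consisting of a carried residual $\delta$ and a read error $1-\delta$. Batch $s$ replaces the current residual $r$ by $\rho(r+x_s-x_{s-1})$. The outgoing residual is therefore
$$\delta'=R\delta+\zeta,\qquad\zeta=\sum_{s=1}^S\rho^{S-s+1}(x_s-x_{s-1})<0. \tag{10}$$
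The square in (2) vanishes when the incoming and outgoing residuals are
$$\tau(x)=1-\theta-\frac{RF}{1-R^2},\qquad\tau'(x)=(1-\theta)x_S-\frac{F}{1-R^2}. \tag{11}$$

**Lemma 1 (realisation).** *Fix $\theta\in(0,1)$ and $\gamma'\ne0$. Let $x^+$ and $x^-$ be profiles, possibly equal, such that*
$$g(\theta;x^\pm)<\gamma',\qquad|\tau'(x^+)|\le|\tau(x^+)|,\qquad|\tau'(x^-)|\ge|\tau(x^-)|.$$
*Under either full carry or the similarity gate, there is a run with $m=2$, $\|B\|_F=1$, references $Bk_n$ and arbitrarily close consecutive keys, in which every visit follows $x^+$ or $x^-$ and the following holds.*

*(i) If $\gamma'>0$, the run can be chosen so that $\sum_ne_n^2$ exceeds any prescribed number below $1/\gamma'$.*

*(ii) If $\gamma'<0$, then $e_n$ grows exponentially.*

*If $\gamma'<0$, there is also a full-carry run in a larger key dimension with $\limsup e_n^{1/n}>1$. It cycles through linearly independent keys, each with a fixed profile $x^+$ or $x^-$.*

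*Proof.* **Two moves.** Choose $d_+$ near $\tau(x^+)$ with slightly larger absolute value. By (10) and $R<1$, the outgoing residual satisfies $|d_+'|<|d_+|$. Since $R>0$, we may also require $d_+'\ne0$.

Choose $d_-\ne0$ near $\tau(x^-)$ with $|d_-'|>|d_-|$. If $\tau(x^-)\ne0$, a small move towards zero achieves this. If $\tau(x^-)=0$, any small move does, because $\zeta\ne0$.

Thus $\lambda_\pm=|d_\pm'/d_\pm|$ satisfy $0<\lambda_+<1<\lambda_-$. By (2), if the perturbations are small, the energy decrements $\ell_\pm$ of these two normalised visits are below $\gamma'$. Implied constants below depend only on these two moves and $\theta$.

**Choosing keys.** Identify $E_n=A_n-B$ with a vector in $\mathbb R^2$. For $E\ne0$, let $\hat E=E/\|E\|$, and let $\hat E^\perp$ be its rotation by a right angle in a fixed orientation. Any read error $w$ with $|w|<\|E\|$ is produced by the unit key
$$k(w)=\frac{w}{\|E\|}\hat E+\sqrt{1-\frac{w^2}{\|E\|^2}}\;\hat E^\perp .$$
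Fix a small $\varepsilon>0$ and put $r_n=|\delta_n|/\|E_n\|$. On the first visit use either profile with read error $\varepsilon/\zeta$. Then $\delta_1=\varepsilon$ and $\|E_1\|=1+O(\varepsilon^2)$.

On visit $n\ge2$, take $i=-$ if $r_{n-1}\le\varepsilon$, and $i=+$ otherwise. Use the profile $x^i$ and the key
$$k_n=k\big(s_n(1-d_i)\big),\qquad s_n=h_n\delta_{n-1}/d_i,$$
formed from $E_{n-1}$. Under the gate, $h_n$ depends on $k_n$. The resulting equation for $h_n$ asks for a fixed point of a continuous self-map of $[0,1]$, so it has a solution. The visit is then move $i$ scaled by $s_n$, and $e_n=|s_n|$.

We claim that $\lambda_+\varepsilon/2\le r_n\le2\lambda_-\varepsilon$ for all $n$, if $\varepsilon$ is small. This holds for $n=1$. Suppose that it holds up to $n-1$. The read errors before and after visit $n$ are then $O(\varepsilon)\|E_{n-1}\|$. So the key is well defined, and
$$\|E_n\|=(1+O(\varepsilon^2))\|E_{n-1}\|,\qquad\hat E_n=\hat E_{n-1}+O(\varepsilon),\qquad k_n=\hat E_{n-1}^\perp+O(\varepsilon).$$
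The same estimates hold for visit $n-1$. Hence $\|k_n-k_{n-1}\|=O(\varepsilon)$ and $h_n=1-O(\varepsilon^2)$. It follows that $r_n=\lambda_ir_{n-1}(1+O(\varepsilon^2))$, and the rule for choosing $i$ proves the claim.

**Energy.** Let $V_n=\|E_n\|^2+p\delta_n^2$. For small $\varepsilon$ and all $n\ge2$,
$$V_{n-1}-V_n=\ell_ie_n^2+p(1-h_n^2)\delta_{n-1}^2\le\gamma'e_n^2,\qquad e_n^2\ge c\,\varepsilon^2V_{n-1},$$
where $c>0$. Suppose $\gamma'>0$ and $\sum e_n^2<\infty$. The second inequality gives $V_n\to0$, and the first then gives $\sum e_n^2\ge V_1/\gamma'=(1+O(\varepsilon^2))/\gamma'$. This proves (i). If $\gamma'<0$, then $V_n\ge(1+c|\gamma'|\varepsilon^2)V_{n-1}$, which proves (ii).

**A cyclic stream.** Under full carry, a visit with a given key and profile acts linearly on $(E,\delta)\in\mathbb R^3$. These matrices form a bounded set.

We use the theorem of Berger & Wang (1992). For a bounded set of square matrices, let $u_j$ and $v_j$ be the suprema of the norm and of the spectral radius over products of length $j$. Then $\limsup u_j^{1/j}=\limsup v_j^{1/j}$.

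By (ii), the first limit exceeds one. Hence some product, with keys $k_1,\dots,k_K$, has spectral radius above one. Replace $k_j$ by
$$\big(\sqrt{1-t^2}\,k_j,\ tf_j\big)\in\mathbb R^{2+K},$$
where $f_1,\dots,f_K$ is the standard basis of $\mathbb R^K$. For $0<t<1$ these unit keys are linearly independent. At $t=0$ the cycle matrix is the direct sum of the old product and an identity. Its spectral radius therefore exceeds one for small $t>0$.

Let $\mathcal W$ be the real invariant subspace belonging to the eigenvalues of modulus at most one. It is a proper subspace. The hyperplane $\{\delta=0\}$ is not invariant: the state with $E=(0,f_K)$ and $\delta=0$ is unchanged by the first $K-1$ visits, and the last visit gives $\delta=t\zeta\ne0$. Hence this hyperplane is not contained in $\mathcal W$. Choose $B$ with $(-B,0)\notin\mathcal W$. The state then grows exponentially.

By (10), $|\delta_n|\le R|\delta_{n-1}|+O(e_n)$. Also $\|E_n-E_{n-1}\|=O(e_n+|\delta_{n-1}|)$. If $\limsup e_n^{1/n}\le1$, the state would grow subexponentially, a contradiction. $\square$

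### A.4 The exact worst case

*Proof of Theorem 2.* The upper bound is (5). For the rest, take $\theta=\theta_*\ge\beta$ and
$$x^-=(1,a,\dots,a^{S-1},-a^S).$$
A host follows this profile by multiplying its error by $\pm a$ on each batch. Since $c_S\le0$, we have $F=\Phi_S$, and so $g(\theta_*;x^-)=\gamma$.

**Case $\mu\le Q$.** In the notation of Proposition 2(b), $M=uM'$. Thus $F=\rho u(M'-R-\alpha)=(1-\theta_*)Q$, and (11) gives
$$\tau(x^-)=-\tau'(x^-)=(1-\theta_*)\frac{1+R\alpha}{1+R}.$$
Take $x^+=x^-$.

**Case $\mu>Q$.** Here $\theta_*=\beta$ and $c_S=0$. Take $x^+=(1,a,\dots,a^S)$. Both profiles have $F=\rho\mu$ and $g(\theta_*;x^\pm)=\gamma$. Put $v=\mu/(1-R^2)$. Since $Q<\mu\le1-R$,
$$1-\alpha<(1+R)v\le1 .$$
By (11), $\tau(x^\pm)=\rho(1-Rv)$ and $\tau'(x^\pm)=\rho(\pm\alpha-v)$. The two bounds on $v$, together with $\alpha\le1$ and $R\le1$, give
$$|\alpha-v|\le1-Rv\le\alpha+v.$$

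In both cases Lemma 1 applies for every nonzero $\gamma'>\gamma$. Letting $\gamma'$ decrease to $\max(\gamma,0)$ gives the supremum in (a). If $\gamma<0$, any $\gamma'\in(\gamma,0)$ gives both divergence statements. $\square$

**Starting from an empty basis.** Suppose $\gamma<0$. Replace the first visit in Lemma 1 by a long visit whose key is neither parallel nor orthogonal to $B$. Let the host return the reference exactly during this visit.

ENGRAM's bias-corrected growth statistic then equals the nonzero completed adjustment. The default relative threshold is $0.25<1$, so the only direction is appended after ten batches. From then on $\delta=-Ek$ decays geometrically without vanishing, while $E$ tends to a nonzero limit.

End the visit once it has at least $S$ batches and $|\delta|/\|E\|\le\varepsilon$. Choose the orientation so that $k=\hat E^\perp+O(\varepsilon)$. Finitely many moves of type $-$ bring $r_n$ into the interval used in Lemma 1, and the same argument gives exponential growth.

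### A.5 Recurring streams

*Proof of Proposition 3.* Below, $C$ denotes constants depending only on the stated parameters. Let $w_n$ and $q_n$ be the read errors before and after visit $n$. On a realisable run $P^\perp\bar x_n=P^\perp\delta_n$, so $V_n$ is comparable to $\|A_n-B\|_F^2+\|\delta_n\|^2$. By (8) and (9),
$$\gamma\sum_{j>n}e_j^2\le V_n .$$
The formula for $q$ in Appendix A.2 gives $\|q_j\|\le\rho^{L_j}\|w_j\|+(1-\rho^{L_j})e_j$. Therefore
$$\|w_j\|\le e_j+\|\delta_{j-1}\|,\qquad\|q_j\|\le e_j+\rho^S\|\delta_{j-1}\|,\qquad\|\delta_j\|\le2e_j+\rho^S\|\delta_{j-1}\|.$$
Since $\rho^S<1$, these imply
$$\sum_{j>n}\big(\|\delta_{j-1}\|^2+\|w_j\|^2+\|q_j\|^2\big)\le CV_n. \tag{12}$$
This proves square-summability.

For the rate, project the rows of $B$ onto the span of the keys. This leaves the references unchanged and does not increase $\|B\|_F$. The rows of $E_i=A_i-B$ then lie in that span. Since $E_j-E_{j-1}=(q_j-w_j)k_j^\top$, for $i<j\le i+H$ we have
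$$\|E_ik_j\|\le\sum_{l=i+1}^{i+H}(\|w_l\|+\|q_l\|).$$
Hence
$$\lambda\|E_i\|_F^2\le\sum_{j=i+1}^{i+H}\|E_ik_j\|^2\le H^2\sum_{l=i+1}^{i+H}(\|w_l\|+\|q_l\|)^2 .$$
Sum over $i\ge n$ and use (12). The tails $U_n=\sum_{i\ge n}V_i$ satisfy $U_n\le CV_n=C(U_n-U_{n+1})$, where we may take $C>1$. Thus $U_n\le C(1-1/C)^n\|B\|_F^2$. Finally, $e_{n+1}^2\le U_n/\gamma$. $\square$

*Proof of Proposition 4.* Put $t=1/(1-a)$. As $j$ increases, $a^j$ decreases and $\rho^{S-1-j}$ increases. Chebyshev's sum inequality therefore gives $\mu\le Qt/S$. If $S\ge2t$, then $\mu\le Q-\mu$, and (3) gives $\gamma\ge\beta(1-\alpha^2)$.

Now let $t\ge6$ and $S=\lfloor2t\rfloor-5$. Then $t\le S\le2t-5$ and $\alpha\le1/\mathrm e$. As $\beta\to0$,
$$\mu/\beta\to t(1-\alpha),\qquad Q/\beta\to S(1-\alpha),\qquad(1-R^2)/\beta\to2S.$$
Consequently
$$\frac\gamma\beta\to(1-\alpha)^2\Big[\frac{1+\alpha}{1-\alpha}-\Big(t-\frac S2\Big)\Big]\le(1-\alpha)^2\Big[\frac{\mathrm e+1}{\mathrm e-1}-\frac52\Big]<0.\qquad\square$$

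*Proof of Proposition 5.* Convexity of $j\mapsto\rho^j$ gives $b\le S(\rho+R)/2$, so $\Lambda>1$. For $\kappa\ge1$, the sign of $2\Lambda-\sqrt\kappa-1/\sqrt\kappa$ is that of $\kappa_*-\kappa$.

Along a Hessian eigenvector with eigenvalue $\lambda$, the host follows the profile $x^\lambda_s=(1-\eta\lambda)^s$, provided $\eta\kappa<1$. Choose
$$1-\theta=\frac{\eta b\sqrt\kappa}{1-R},\qquad z=\frac{\sqrt\kappa}{\lambda}\in[\kappa^{-1/2},\kappa^{1/2}].$$
For any profile, $F=-\zeta+(1-\theta)(x_S-R)$. By (10), $-\zeta=\eta b\lambda+O(\eta^2)$, so $F=\eta b\lambda(1+z)+O(\eta^2)$. Uniformly in $\lambda\in[1,\kappa]$, it follows that
$$g(\theta;x^\lambda)=\frac{\eta b\lambda}{1+R}\Big(2\Lambda-z-\frac1z\Big)+O(\eta^2),$$
$$\big(\tau(x^\lambda),\tau'(x^\lambda)\big)=\frac{\eta b\lambda}{1-R^2}\,(z-R,\ Rz-1)+O(\eta^2).$$

If $\kappa<\kappa_*$, there is $c>0$ such that $g(\theta;x^\lambda)\ge c\eta$ for all $\lambda$ and all small $\eta$. Apply (2) in an orthonormal eigenbasis of each visit's Hessian. With $V_n=\|A_n-B\|_F^2+p\|\delta_n\|^2$, this gives $V_{n-1}-V_n\ge c\eta\,e_n^2$. Summing proves the bound.

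If $\kappa>\kappa_*$ and $\eta$ is small, then $g(\theta;x^\lambda)<0$ at both $\lambda=1$ and $\lambda=\kappa$. Moreover,
$$(z-R)^2-(Rz-1)^2=(1-R^2)(z^2-1)$$
is positive at $\lambda=1$ and negative at $\lambda=\kappa$. Lemma 1 therefore applies with $x^+=x^1$, $x^-=x^\kappa$ and some $\gamma'<0$. $\square$

## B RELATED WORK

**ENGRAM.** The algorithm, the notion of re-entry error, its decomposition, and the out-of-basis mismatch are due to Anonymous (2027), the closest earlier work. That decomposition applies to one visit and is expressed through the current state of the memory. Theorem 1 above bounds the whole run in terms of the references, the basis and the host's defects. Proposition 3 obtains geometric convergence without an assumed visit map. Theorem 2 does not contradict the idealised recurrence result of that paper. It shows that the hypothesis of that result can fail for a contractive host.

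**Kaczmarz and LMS.** If the host returns its target and no residual is carried, the memory performs relaxed Kaczmarz, or LMS, updates. Worst-case cumulative bounds for LMS are due to Cesa-Bianchi et al. (1996) and Hassibi et al. (1996), and the term $\|A_n-B\|_F^2$ in our potential is the standard one from those analyses. Evron et al. (2022) connect such projections to forgetting. Dereziński & Dong (2026) prove the optimal last-iterate rate for randomised Kaczmarz, and Yu & Diakonikolas (2026) give tight bounds for the cyclic method. In all of these works the labels are supplied externally. In (1), the label depends on the memory's own read and on a residual from another key, which is what allows divergence.

**Feedback and momentum.** Rupp & Sayed (1996) use energy and small-gain arguments to derive sufficient stability conditions for LMS with a filtered error. This is the closest methodological precedent. Jin et al. (2026) give sufficient conditions for stability and tracking of momentum LMS under stochastic excitation. Momentum repeats an old update along its old key, whereas ENGRAM's residual is written along the new key. Our results treat a nonlinear host in the loop and, on realisable runs, give a necessary and sufficient condition with the exact constant for every visit length.

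**Tools from control.** The potential is a storage function in the sense of Willems (1972). A minimum visit length is a dwell-time condition, as in Morse (1996). The idea that a weighted energy test can become necessary against time-varying perturbations appears in Megretski & Treil (1993) and Shamma (1994). Lemma 1 is a direct construction in that spirit for unit keys and rank-one writes. The passage from a divergent stream to a periodic one rests on Berger & Wang (1992).
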